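# Under SETH, the exponent of Wasserstein barycenters depends on the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter of $k$ distributions on $n$ points is given by a linear program with $n^k$ variables. Altschuler and Boix-Adserà showed, by a reduction from Clique, that this problem is intractable in high dimension for every cost $\|x-y\|_q^p$. We ask for the best exponent of $n$ in a $(1+\varepsilon)$-approximation when $k\ge3$ is fixed and the running time is polynomial in the dimension and in $1/\varepsilon$. For $q\in\{2,\infty\}$, and for $(k,q)=(3,1)$, we give an algorithm with exponent below $k$. When $k\geq 6$ is a multiple of three, its exponent is $\omega k/3$, where $\omega$ is the exponent of matrix multiplication, and this is optimal under the Clique hypothesis. For all other $(k,q)$, the optimal exponent is exactly $k$ under the Strong Exponential Time Hypothesis (under the Hyperclique hypothesis if $q=1$ and $k$ is odd). These lower bounds hold for every $k\ge 3$ when $p=1$, $p=q$, or $q\in\{1,\infty\}$, and for all sufficiently large $k$ otherwise.

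## 1. Introduction

Wasserstein barycenters [3] are a standard way to average point clouds. Given distributions $\mu_1,\dots,\mu_k$, each supported on at most $n$ points of $\mathbb R^d$, the $(p,q)$-barycenter problem with equal weights is

$$
\mathrm{OPT}=\min_\nu\sum_{i=1}^k\mathcal W_{p,q}^p(\mu_i,\nu). \tag{1.1}
$$

Here $\mathcal W_{p,q}^p$ is the optimal transport cost for the ground cost $\|x-y\|_q^p$, with $p\in[1,\infty)$ and $q\in[1,\infty]$. The standard barycenter is the case $p=q=2$, and Wasserstein medians are the case $p=1$.

Altschuler and Boix-Adserà [4] proved that, for every $p$ and $q$, no algorithm approximates (1.1) in time polynomial in the input size and the inverse accuracy, unless $\mathsf{NP}\subset\mathsf{BPP}$. They also point out that the problem is tractable for constant $k$, through a linear program with $n^k$ variables. Their proofs treat $q=1$, $1<q<\infty$, and $q=\infty$ separately, but all three start from $k$-Clique.

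Cliques, however, can be found in time about $n^{\omega k/3}$ [22], where $\omega<2.38$. So a reduction from $k$-Clique does not explain the exponent $k$, and the following question remains.

> *What is the true exponent of the barycenter problem, and is it the same in every geometry?*

### 1.1 Contributions

Throughout, $k\ge3$, $p$, and $q$ are fixed, with $p$ rational and $q$ rational or infinite. Input coordinates and masses are multiples of $1/U$ of magnitude at most $U$. Let $R$ be the $p$-th power of the diameter of the union of the supports.

**Definition 1.1 (Exponents).** Let $\beta=\beta(k,p,q)$ be the infimum of all $c$ such that a randomized algorithm approximates $\mathrm{OPT}$ within a factor $1+\varepsilon$, with probability $2/3$, in time $n^c\cdot\mathrm{poly}(d,\log U,1/\varepsilon)$. The polynomial may depend on $k,p,q$. Define $\beta^+$ in the same way for additive error $\varepsilon R$, which is the accuracy used in [4].

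Since $\mathrm{OPT}\le kR$, we have $\beta^+\le\beta$. Call $(k,q)$ **pairwise** if $q\in\{2,\infty\}$ or $(k,q)=(3,1)$. Our sharp lower bounds require $k\ge k_0(p,q)$, for a finite threshold that satisfies

$$
k_0(p,q)=3\quad\text{whenever } p=1,\ \ p=q,\ \text{ or }\ q\in\{1,\infty\}.
$$

In particular, this is no restriction for standard barycenters or for medians. The complexity hypotheses below are recalled in §2.3.

#### 1.1.1 Geometries in which the exponent is $k$

**Theorem 1.2 (Optimality of $n^k$).** Suppose $(k,q)$ is not pairwise. Assume SETH or, if $q=1$ and $k$ is odd, the Hyperclique hypothesis. Then $\beta^+\ge k-1$. If moreover $k\ge k_0(p,q)$, then $\beta=k$.

#### 1.1.2 Geometries in which the exponent is smaller

Theorem 1.2 cannot be extended to any pairwise case. For $k\ge4$, let $\omega_k$ be the exponent of the matrix multiplication algorithm for $k$-Clique, so that $\omega_k\le\omega\lfloor k/3\rfloor+(k\bmod 3)$. Let $\omega_3<2.38$ be the linear programming exponent. Both are defined in §2.4.

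**Theorem 1.3 (Algorithm).** There is a randomized algorithm that, with probability $2/3$, outputs a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$ and a distribution $\nu$ with objective value at most $(1+\varepsilon)\mathrm{OPT}$. Up to a factor $n^{o(1)}\mathrm{poly}(d,\log U,1/\varepsilon)$, its running time is $n^{\omega_k}$ if $(k,q)$ is pairwise, and $n^k$ otherwise.

**Theorem 1.4 (Clique lower bound).** Suppose $(k,q)$ is pairwise and $k\ge k_0(p,q)$. Assuming the Clique hypothesis, $\beta\ge\omega k/3$. Hence $\beta=\omega k/3$ if, in addition, $k\ge6$ is a multiple of three.

For example, the median of three distributions has exponent below $2.38$ in $\ell_1$, $\ell_2$, and $\ell_\infty$. Under SETH, it has exponent exactly $3$ in every other $\ell_q$. With four distributions, $\ell_1$ moves to the hard side.

### 1.2 Techniques

The barycenter problem is governed by the hub cost

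$$
F(z_1,\dots,z_k)=\min_{y}\sum_{i=1}^k\|z_i-y\|_q^p .
$$

Choosing one point from each of $k$ sets so as to minimize $F$ is the Cheapest-Hub problem of [4].

**Interactions among all $k$ points.** The embeddings in [4] encode constraints on pairs of points. We show that for $q\notin\{1,2,\infty\}$, the one-dimensional hub cost has a nonzero mixed derivative in all $k$ arguments. A parity gadget then encodes constraints on all $k$ points at once. As in the $q=1$ argument of [4], we use symmetry to handle all $p$ together.

**Making a single tuple visible.** One cheap tuple carries mass $1/n$, so detecting it seems to require $\varepsilon\lesssim1/n$. That would give no bound on $\beta$. We instead give every candidate point to every distribution, so that almost all mass can be matched for free. A constant number of extra atoms force one nontrivial tuple to be used. An explicit dual solution shows that no coupling can avoid paying for it.

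**Relative error through cliques.** In the pairwise cases, $F$ is a function of the $\binom k2$ distances. After rounding these distances, we can sample tuples from a Gibbs distribution by matrix multiplication. To obtain relative error, we run multiplicative weights separately in each cluster of a multiscale cover. A linear program of nearly linear dimension divides the mass among the clusters.

### 1.3 Related work

#### 1.3.1 Algorithms

Standard barycenters can be computed in polynomial time in fixed dimension [5]. In high dimension, Wang and Xie [24] give an approximation scheme for $p=q=2$ whose exponent of $n$ is $3+\lceil1/\varepsilon\rceil$. This improves on $n^k$ when $\varepsilon$ is larger than about $1/k$. Our exponent does not depend on $\varepsilon$.

For general Multimarginal Optimal Transport (MOT), Augustino et al. [11] obtain additive approximations in time $\tilde O(n^k/\varepsilon)$, improving on [20]. For $p=q=2$ and additive error, one can also speed up Sinkhorn's algorithm by implementing the marginalization oracle of [6] with matrix multiplication. Theorem 1.3 gives relative error, and it covers costs that are not sums over pairs. For two distributions, Beretta et al. [13] reduce approximate Earth Mover's Distance to closest pair.

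#### 1.3.2 Lower bounds

The reduction in [4] uses dimension and inverse accuracy polynomial in $n$, so it does not bound $\beta$. Rohatgi [23] proves conditional quadratic lower bounds for two distributions. Augustino et al. [11] prove query lower bounds for MOT at constant accuracy: about $n^k$ for finding a coupling, and $n^{k-1}$ for estimating the value. Those bounds concern arbitrary cost tensors, whereas a barycenter instance is described by $O(nd)$ numbers. We know of no earlier tight exponent for fixed $k\ge3$ in high dimension.

#### 1.3.3 Other related work

Bringmann, Fischer, and Künnemann [14] classify first-order graph properties using the same three hypotheses. Parity gadgets for $\ell_q$ norms appear in the hardness theory of the closest vector problem [2]. There the even integers $q$ are exceptional, whereas $q=4,6,\dots$ are hard here. Our algorithm uses ball growing [12], clique counting by matrix multiplication [17, 22], and rounding of approximate couplings [7, 20]. Its loop of sampling, solving, and reweighting is similar to Assadi's matching algorithm [10].

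### 1.4 Outline

After the preliminaries in §2, we derive Theorems 1.2 and 1.4 in §3 from an embedding lemma, which is proved in §4. Theorem 1.3 is proved in §5. The remaining gaps are listed in §6, and auxiliary proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for $\|\cdot\|_q$ and $q^*$ for the conjugate exponent. Implicit constants may depend on $k,p,q$. From now on, $\tilde O$ hides factors polynomial in $d$, $\log U$, $\log n$, and $1/\varepsilon$. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, put

$$
F_0=F(e_1,\dots,e_k),\qquad \sigma=pF_0/k .
$$

### 2.2 Multimarginal formulation and the hub cost

**Proposition 2.1** ([3, 8, 15]; see [4, §2.2]). $\mathrm{OPT}$ is the minimum of $\mathbb E_PF$ over couplings $P$ of $\mu_1,\dots,\mu_k$. Sending each tuple of a coupling $P$ to an optimal hub gives a distribution with objective value at most $\mathbb E_PF$.

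The function $F$ is convex, homogeneous of degree $p$, and translation invariant. It does not increase when coordinates are deleted. We use three further properties, proved in §A.1.

**Lemma 2.2.**

1. Suppose every permutation of $z_1,\dots,z_k$ is induced by a linear isometry. Then $F(z)=kr^p$, where $r$ is the radius of the smallest ball containing the $z_i$.
2. The vectors $\zeta_i=\sigma\big(e_i-\frac1{k-1}\sum_{l\ne i}e_l\big)$ satisfy $F(z)\ge F_0+\sum_i\langle\zeta_i,z_i-e_i\rangle$ for all $z\in(\mathbb R^k)^k$.
3. Let $\kappa_j=\min_{0\le t\le1}\,[\,j(1-t)^p+(k-j)t^p\,]$ and $\kappa=\kappa_1$. Then $\kappa_j\ge\kappa$ for $1\le j\le k-1$.

The next lemma, also proved in §A.1, explains the term "pairwise".

**Lemma 2.3.** If $(k,q)$ is pairwise, then $F(z)=\Phi\big((\|z_i-z_l\|)_{i<l}\big)$ for a function $\Phi$ on $\mathbb R_{\ge0}^{\binom k2}$ that does not depend on $d$. On bounded sets, $\Phi$ is $\frac12$-Hölder and can be evaluated to accuracy $\eta$ in time $\mathrm{poly}(1/\eta)$.

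### 2.3 Hypotheses and box avoidance

All three hypotheses concern randomized algorithms.

- **SETH** [19]. For every $\delta>0$ there is a $w$ such that $w$-SAT on $K$ variables cannot be solved in time $O(2^{(1-\delta)K})$.
- **Clique** [1]. There are no $K\ge3$ and $\delta>0$ for which $K$-cliques in $N$-vertex graphs can be detected in time $O(N^{\omega K/3-\delta})$.
- **Hyperclique** [21]. There are no $K\ge4$ and $\delta>0$ for which $K$-cliques in $3$-uniform hypergraphs on $N$ vertices can be detected in time $O(N^{K-\delta})$.

We use them through one variant of Orthogonal Vectors.

**Definition 2.4 ($\mathrm{Avoid}_{k,h}$).** A *box* consists of a set $T\subseteq[k]$ of size $h$ and functions $b_i:[n]\to\{0,1\}$ for $i\in T$. It *contains* $\vec j\in[n]^k$ if $b_i(j_i)=1$ for all $i\in T$. Given $D$ boxes, the problem is to decide whether some tuple is *free*, meaning that no box contains it. In the *tiled* version, yes-instances are promised to have $n$ free tuples, any two of which differ in every position.

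**Proposition 2.5.** Consider algorithms with running time $n^c\,\mathrm{poly}(D,\log n)$.

1. $\mathrm{Avoid}_{k,h}$ requires $c\ge k$, and its tiled version requires $c\ge k-1$. This holds for $h=k$ under SETH, and for $4\le h\le k$ under the Hyperclique hypothesis.
2. $\mathrm{Avoid}_{k,2}$ requires $c\ge\omega k/3$ under the Clique hypothesis.

The proof, in §A.2, is the split-and-list argument of [25] with an added shift.

### 2.4 Matrix multiplication and linear programming

Write $k=k_1+k_2+k_3$ with $k_1\le k_2\le k_3\le k_1+1$. For $k\ge4$, let $\omega_k$ be the exponent of multiplying an $n^{k_2}\times n^{k_1}$ matrix by an $n^{k_1}\times n^{k_3}$ matrix. Let

$$
\omega_3=\max\{\omega,\ 5/2-\alpha_*/2,\ 13/6\}<2.38,
$$

where $\alpha_*$ is the dual exponent of matrix multiplication. Then $\omega_k\ge k_2+k_3$, and hence $\omega_k\ge\omega_3$, for every $k\ge 3$.

**Proposition 2.6.** Let $\Psi(w)=c^\top w+\|Aw-b\|_1$ on the unit cube, where $A$ has at most $N$ rows and columns and all data have $L$ bits. In time $N^{\omega_3+o(1)}\mathrm{poly}(L)$, one can find $w$ in the cube and $u$ with $\|u\|_\infty\le1$ such that

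$$
\Psi(w)\le c^\top w'+u^\top(Aw'-b)+2^{-L}\quad\text{for every } w' \text{ in the cube}.
$$

This follows from the interior point method of [16, 18]; see §A.3.

## 3. Lower bounds

The order of the constraints that we can encode is

$$
h=\begin{cases}2,& q\in\{2,\infty\},\\ k-1,& q=1\text{ and } k\text{ odd},\\ k,&\text{otherwise.}\end{cases}
$$

Thus $h=2$ exactly when $(k,q)$ is pairwise. The lower bounds rest on two lemmas.

**Lemma 3.1 (Embedding).** Fix $\theta>0$. Given an instance of $\mathrm{Avoid}_{k,h}$, one can compute in time $n\,\mathrm{poly}(D)$ rational points $x_{i,j}$ and $c_i$, for $i\in[k]$ and $j\in[n]$, with the following properties. They have dimension $O(D)$ and a common denominator $O(D)$.

- (a) The first $k$ coordinates of $x_{i,j}$ and of $c_i$ form the vector $e_i$.
- (b) $\|x_{i,j}-c_i\|=\theta_i\le\theta$, where $\theta_i$ does not depend on $j$. Also $\|c_i\|=1$.
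- (c) $F(x_{1,j_1},\dots,x_{k,j_k})$ equals $\Gamma$ if $\vec j$ is free, and is at least $\Gamma+\Delta$ otherwise.

Here $\Gamma$ and $\Delta$ are efficiently computable, $\Delta\ge1/\mathrm{poly}(D)$, and $F_0\le\Gamma<\Gamma+\Delta\le F_0+\theta$.

**Lemma 3.2 (Making one tuple visible).** Let $k\ge k_0(p,q)$, and let $\theta$ be a sufficiently small constant. From the points of Lemma 3.1, one can construct in time $n\,\mathrm{poly}(D)$ uniform distributions on $k$ multisets of $N=kn+(k-1)^2$ points in dimension $O(D)$ such that

- $N\cdot\mathrm{OPT}\le Z+\Gamma$ if there is a free tuple, and
- $N\cdot\mathrm{OPT}\ge Z+\Gamma+\Delta$ otherwise.

Here $Z=O(1)$ is nonnegative and efficiently computable.

*Proof of Theorems 1.2 and 1.4.* By Lemma 3.2, a $(1+\varepsilon)$-approximation of $\mathrm{OPT}$ decides $\mathrm{Avoid}_{k,h}$ for some $\varepsilon=1/\mathrm{poly}(D)$. The instance has $O(n)$ atoms, $d=O(D)$, and $U=O(nD)$. Proposition 2.5 therefore gives $\beta\ge k$ in the non-pairwise cases, and $\beta\ge\omega k/3$ in the pairwise cases. The upper bounds are Theorem 1.3.

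For the bound on $\beta^+$, take a tiled instance and let $\mu_i$ be uniform on $x_{i,1},\dots,x_{i,n}$. In a yes-instance, the promised tuples form a coupling of cost $\Gamma$. In a no-instance, every coupling costs at least $\Gamma+\Delta$. Since $R=O(1)$, Proposition 2.5 gives $\beta^+\ge k-1$. ∎

### 3.1 Proof of Lemma 3.2

We need to know that a hub joining all $k$ vertices of a simplex is more economical than hubs joining fewer. This is the only use of $k_0$. The proof is in §A.4.

**Lemma 3.3.** There is a finite $k_0(p,q)$, equal to $3$ if $p=1$, $p=q$, or $q\in\{1,\infty\}$, such that the following holds for $k\ge k_0(p,q)$. If $\iota:[k]\to[k]$ has $m$ fixed points and is neither constant nor the identity, then

$$
F(e_{\iota(1)},\dots,e_{\iota(k)})>\frac{m-1}{k-1}F_0 .
$$

**Construction.** Append $k$ blocks of coordinates, on which all existing points vanish. Block $i$ has basis vectors $f_{il}$ for $l\ne i$. Put

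$$
w_{il}=(k-1)f_{il}-\sum_{l'\ne i}f_{il'},\qquad W=\|w_{il}\| .
$$

For fixed $i$, these $k-1$ vectors sum to zero and have equal mutual distances. Since $(k-1)w_{il}=\sum_{l'}(w_{il}-w_{il'})$, their mutual distance is at least $W\frac{k-1}{k-2}$.

For rational constants $\alpha\ge0$ and $\tau>0$, define the *terminals*

$$
t_{il}=c_i+\alpha\tau e_i+\tau w_{il}\qquad(l\ne i).
$$

*Cluster $i$* consists of the points $x_{i,j}$ and the terminals $t_{il}$. The distribution $\mu_l$ is uniform on all the points $x_{i,j}$, for all $i$ and $j$, together with all terminals $t_{il'}$ with $l'\ne l$. This gives $N$ atoms. We scale the masses so that each atom has mass one.

By (a) and (b), every terminal of cluster $i$ is at the same distance $L_i=\|(\alpha\tau,\tau W,\theta_i)\|_q$ from every $x_{i,j}$. Put

$$
\Lambda_i=\kappa L_i^p,\qquad Z=(k-1)\sum_i\Lambda_i .
$$

**Choice of constants.** If $p=q=1$, set $\alpha=0$ and $\lambda=W$. Otherwise take $\alpha>0$ small and set $\lambda=\sigma\alpha$. Set $\gamma=1$ if $p>1$, and $\gamma=\lambda/(4W)$ if $p=1$. For small $\alpha$ we have $0<\gamma\le1$ and

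$$
\|(\alpha,W)\|_q<W\frac{k-1}{k-1-\gamma}\le 2W .
$$

The strict inequality is clear if $p>1$ or $p=q=1$. If $p=1<q$, its left side is $W+o(\alpha)$ and its right side is $W+\Omega(\alpha)$.

Next choose $\tau$ small, and finally choose $\theta$ small compared with $\tau$. Then $L_i\le\tau W\frac{k-1}{k-1-\gamma}\le2\tau W$. It follows that

$$
\|t_{il}-t_{il'}\|\ge\Big(1+\frac{1-\gamma}{k-2}\Big)L_i\qquad(l\ne l'), \tag{3.1}
$$

$$
\gamma\Lambda_i+\theta\le\lambda\tau. \tag{3.2}
$$

For (3.2), note that $\Lambda_i=O(\tau^p)$ if $p>1$. If $p=1$, then $\kappa=1$ and $\gamma\Lambda_i\le\lambda\tau/2$.

**Yes-instances.** Let $(x_1,\dots,x_k)$ be the embedding of a free tuple. Use this tuple once, at cost $\Gamma$. For each $i$ and each $l\ne i$, use the tuple with $x_i$ in position $l$ and $t_{il}$ in all other positions, at cost at most $\Lambda_i$. Match each remaining point with its own copies, at no cost. This is a coupling of cost at most $Z+\Gamma$.

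**No-instances.** Put $G=\Gamma+\Delta\in[F_0,F_0+\theta]$. We assign a potential to each atom of each distribution. An atom of $\mu_l$ in cluster $i$ receives the *base potential*

$$
\frac Gk\ \text{ if } l=i,\qquad -\frac{G}{k(k-1)}\ \text{ if } l\ne i .
$$

If the atom is a terminal, it also receives the *bonus*

$$
\gamma\Lambda_i\ \text{ if } l=i,\qquad \frac{(1-\gamma)\Lambda_i}{k-2}\ \text{ if } l\ne i .
$$

The $k$ copies of $x_{i,j}$ have total potential zero. The $k-1$ copies of $t_{il}$ have total potential $\frac G{k(k-1)}+\Lambda_i$. So all the potentials sum to $G+Z$. By weak duality, it suffices to show that the potential of every tuple $z$ is at most $F(z)$. Let $\iota(l)$ be the cluster of $z_l$.

*Case 1: $\iota$ is neither constant nor the identity.* If $\iota$ has $m$ fixed points, the base potentials sum to $\frac{m-1}{k-1}G$. Hence the potential is $\frac{m-1}{k-1}F_0+O(\tau)$. Keeping only the first $k$ coordinates gives $F(z)\ge F(e_{\iota(1)},\dots,e_{\iota(k)})-O(\tau)$. Lemma 3.3 finishes this case for small $\tau$.

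*Case 2: $\iota$ is the identity.* Suppose $z$ contains $J$ terminals. If $J=0$, the potential is $G$, and $F(z)\ge G$ because no tuple is free. If $J\ge1$, the potential is at most $F_0+J\lambda\tau$ by (3.2), so we need $F(z)\ge F_0+J\lambda\tau$.

Unless $p=q=1$, this is Lemma 2.2(2) applied to the first $k$ coordinates. If $p=q=1$, then $F$ is additive over coordinates. The first $k$ coordinates contribute $F_0$, and the block of each terminal contributes at least $\tau W$.

*Case 3: $\iota$ is constant, with value $i$.* The base potentials cancel, so only the bonuses remain.

Suppose $p>1$, so that $\gamma=1$. The potential is zero unless $z_i$ is a terminal $t_{il}$, in which case it is $\Lambda_i$. By (3.1), each entry of $z$ then either equals $t_{il}$ or is at distance at least $L_i$ from it. The second possibility occurs in position $l$. The triangle inequality and Lemma 2.2(3) give $F(z)\ge\kappa L_i^p=\Lambda_i$.

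Suppose $p=1$, so that $F(z)$ is at least the diameter of $z$. There are two possibilities.

- Every position $l\ne i$ holds a terminal. Two of these terminals differ, because $t_{il}$ is not an atom of $\mu_l$. The potential is at most $\gamma L_i+\frac{k-1}{k-2}(1-\gamma)L_i$, which is the right side of (3.1).
- Some position $l\ne i$ holds a point $x_{i,j}$. Then the potential is at most $L_i$. It is zero unless $z$ contains a terminal, and in that case $F(z)\ge L_i$. ∎

## 4. Embedding box avoidance into Cheapest-Hub

We now prove Lemma 3.1. Each point $x_{i,j}$ consists of $e_i$ followed by one block of coordinates per box. Below, $c>0$ is a rational constant that is sufficiently small in terms of $\theta$.

### 4.1 Case $q\notin\{2,\infty\}$

For $a\in\mathbb R^k$, let $g(a)=\min_{y\in\mathbb R}\sum_i|a_i-y|^q$. The key fact is that $g$ has an interaction of order $h$.

**Lemma 4.1.** There are rationals $a_i^0,a_i^1$ for $i\le h$, and $a_i$ for $i>h$, such that

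$$
\sum_{\chi\in\{0,1\}^h}(-1)^{|\chi|}g(a^\chi)\ne0,\qquad\text{where } a^\chi=(a_1^{\chi_1},\dots,a_h^{\chi_h},a_{h+1},\dots,a_k).
$$

*Proof of Lemma 3.1 for $q\notin\{2,\infty\}$.* By Lemma 4.1, the mean of $g(a^\chi)$ over one parity class $\mathcal P\subset\{0,1\}^h$ is larger than its mean over the whole cube. Add empty boxes so that every $h$-subset of $[k]$ occurs equally often as $T$. This changes $D$ by a constant factor.

Put $\vartheta=c/D$ and $c_i=(e_i,0)$. The block of a box $(T,b)$ is indexed by triples $(\pi,\chi,\chi')$, where $\pi$ is a permutation of $[k]$ with $\pi(T)=[h]$, $\chi\in\mathcal P$, and $\chi'\in\{0,1\}^h$. The corresponding coordinate of $x_{i,j}$ is

$$
\vartheta\,(a^{\chi})_{\pi(i)}\ \text{ if } i\in T\text{ and } b_i(j)=1,\qquad \vartheta\,(a^{\chi'})_{\pi(i)}\ \text{ otherwise.}
$$

Any proper subset of the bits of a uniformly random $\chi\in\mathcal P$ is uniformly distributed. In particular, the multiset of coordinates of $x_{i,j}$ does not depend on $j$. This proves (b), with $\theta_i=O(c)$.

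Fix a tuple $\vec j$ and write its $k$ points as the rows of a matrix. Consider the columns belonging to one box and one $\pi$. After undoing $\pi$ and the scaling, they are equidistributed over the vectors $a^\chi$ with $\chi\in\mathcal P$ if the box contains $\vec j$. Otherwise they are equidistributed over all the $a^\chi$. So if $\vec j$ lies in exactly $t$ boxes, minimizing one coordinate at a time gives

$$
\min_y\sum_i\|x_{i,j_i}-y\|^q=A+Bt,\qquad A=kg(e_1)+O(c),\quad B=\Theta(\vartheta^q),
$$

where $A\ge kg(e_1)$ and $B>0$ do not depend on $\vec j$.

If $h=k$ or $t=0$, the multiset of columns is invariant under permuting the rows. Applying Lemma 2.2(1) with the exponents $p$ and $q$ then gives

$$
F(x_{1,j_1},\dots,x_{k,j_k})=k\Big(\frac{A+Bt}{k}\Big)^{p/q}.
$$

In the remaining case $q=1$, and Jensen's inequality shows that the right side is still a lower bound. Lemma 2.2(1) also gives $F_0=k\,g(e_1)^{p/q}$. Thus (c) holds, with $\Gamma$ and $\Gamma+\Delta$ the values of the right side at $t=0$ and $t=1$. ∎

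*Proof of Lemma 4.1 for $q=1$.* Here $h$ is even. Take $a_i^0=0$ and $a_i^1=1$, and take $a_k=0$ if $k$ is odd. Then $g(a^\chi)=\min(|\chi|,k-|\chi|)$. Up to sign, the sum is the $h$-th finite difference of $j\mapsto\min(j,k-j)$ at $0$.

The centered second difference of this function is $-2$ at $k/2$ if $k$ is even, and $-1$ at $(k\pm1)/2$ if $k$ is odd. It is zero elsewhere. So the sum has absolute value $2\binom{h-2}{h/2-1}$ for even $k$, and $\binom{h-2}{h/2-1}-\binom{h-2}{h/2}$ for odd $k$. Both are positive. ∎

*Proof of Lemma 4.1 for $q\in(1,\infty)\setminus\{2\}$.* It suffices to find a point near which $g$ is smooth and $\partial_1\cdots\partial_kg\ne0$. Integrating this derivative over a small rational box then gives the claim.

Put $s=q-1$ and $f(t)=\operatorname{sign}(t)|t|^s$. Let $t\in\mathbb R^k$ have nonzero entries with $\sum_if(t_i)=0$. For $a$ near $t$, each $f(a_i-w)$ extends holomorphically to a small disc around $w=0$. The minimizer $y(a)$ is the unique zero of

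$$
S_a(w)=\sum_if(a_i-w)
$$

in that disc, and this zero is simple. Thus $g$ is analytic near $t$, and the residue theorem gives

$$
\partial_kg(a)=qf(a_k-y(a))=\frac{q}{2\pi\mathrm i}\oint f(a_k-w)\,\partial_w\log S_a(w)\,dw .
$$

We have $\partial_1\cdots\partial_{k-1}\log S_a=(-1)^k(k-2)!\,S_a^{1-k}\prod_{i<k}f'(a_i-w)$. Differentiating under the integral and integrating by parts yields

$$
\partial_1\cdots\partial_kg(t)=(-1)^kq\,(k-2)!\ \operatorname*{Res}_{w=0}\frac{\prod_{i=1}^kf'(t_i-w)}{S_t(w)^{k-1}}. \tag{4.1}
$$

For an integer $1\le j\le k-2$ and a small $\tau>0$, take

$$
t_1=\dots=t_j=\tau,\qquad t_{j+1}=\dots=t_{k-1}=1,\qquad t_k=-(k-1-j+j\tau^s)^{1/s}.
$$

Substitute $w=\tau v$ and let $\tau\to0$. There are constants $C,C'>0$ such that, uniformly on $|v|\le\frac12$,

$$
S_t(\tau v)=j\tau^s\big((1-v)^s-1\big)-(C+o(1))\tau v,
$$

$$
\prod_if'(t_i-\tau v)=(C'+o(1))\,\tau^{(s-1)j}(1-v)^{(s-1)j}.
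$$

*If $s>1$,* then $S_t(\tau v)=-(C+o(1))\tau v$. After division by a power of $\tau$, the residue in (4.1) tends to a nonzero multiple of $\binom{(s-1)j}{k-2}$. This binomial coefficient is nonzero for $j=1$ when $1<s<2$, and for $j=k-2$ when $s\ge2$.

*If $s<1$ and $k\ge4$,* take $j=2$. Now $S_t(\tau v)=(2+o(1))\tau^s((1-v)^s-1)$. The normalized residue tends to a nonzero multiple of

$$
\operatorname*{Res}_{v=0}\frac{(1-v)^{2(s-1)}}{((1-v)^s-1)^{k-1}}=-\frac1s\binom{(s-1)/s}{k-2},
$$

where we substituted $u=(1-v)^s$. This is nonzero because $(s-1)/s<0$.

*If $s<1$ and $k=3$,* take $j=1$. The pole has order two. Expanding to first order shows that the residue is a nonzero multiple of

$$
\sum_{i=1}^3\frac1{t_i}\Big(1-\frac{f'(t_i)}{\sum_lf'(t_l)}\Big).
$$

The first term is asymptotic to $2\tau^{-s}$ and the other two are bounded. So the sum is nonzero for small $\tau$. ∎

### 4.2 Case $q=2$

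Put $\vartheta=c/D$ and $c_i=(e_i,0)$. A box with $T=\{i<l\}$ gets one shared coordinate, and one private coordinate for each index in $[k]$. The point $x_{i,j}$ has $+\vartheta$ in the shared coordinate if $b_i(j)=1$. The point $x_{l,j}$ has $-\vartheta$ there if $b_l(j)=1$. Every other point has $\vartheta$ in the private coordinate of its index. All remaining entries are zero. This gives (b), with $\theta_i=\vartheta\sqrt D$.

The Gram matrix of a tuple is $\rho^2(I-E)$, where $\rho^2=1+\vartheta^2D$. The matrix $E$ has zero diagonal, and $E_{il}$ is $\vartheta^2/\rho^2$ times the number of boxes on $\{i,l\}$ that contain the tuple. Let $|E|\le2c^2$ be the sum of its entries. A free tuple has $E=0$ and cost $\Gamma=\rho^pF_0$.

In general, the tuple is isometric to the columns of $\rho(I-E)^{1/2}=\rho\,(I-E/2+O(|E|^2))$. By Lemmas 2.3 and 2.2(2), its cost is at least

$$
\rho^p\Big(F_0+\frac{\sigma|E|}{2(k-1)}-O(|E|^2)\Big)\ge\Gamma+\frac{\sigma|E|}{4k}.
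$$

A tuple that is not free has $|E|\ge\vartheta^2$. So (c) holds with $\Delta=\sigma\vartheta^2/(4k)$. ∎

### 4.3 Case $q=\infty$

This is a rescaled form of the sign gadget in [4]. A box with $T=\{i<l\}$ gets one coordinate. In it, $c_i$ has $\frac12$, $c_l$ has $-\frac12$, and all points with other indices have $0$. The point $x_{i,j}$ has $\frac12+c\,(2b_i(j)-1)$, and $x_{l,j}$ has $-\frac12-c\,(2b_l(j)-1)$. Then (b) holds with $\theta_i\in\{0,c\}$.

In a free tuple, all distances equal $1$, so the cost is $\Gamma=F_0=k2^{-p}$. In any other tuple, all distances are at least $1$ and some pair is at distance $1+2c$. Sum the triangle inequality around a $k$-cycle through this pair. The distances to any hub then total at least $k/2+c$. By Jensen's inequality, the cost is at least $\Gamma+\Delta:=k(\frac12+\frac ck)^p$. ∎

## 5. The algorithm

Let $V_i$ be the set of atoms of $\mu_i$, let $V$ be the disjoint union of the $V_i$, and view the masses as a vector $\mu\in\mathbb R^V$. A *tuple* is an element of $V_1\times\dots\times V_k$. For a measure $P$ on tuples, $M(P)\in\mathbb R^V$ is its vector of marginals. For a vector $u$ and a tuple $x$, write $u(x)=\sum_iu(x_i)$.

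We may assume that the distributions are not all equal. Every coupling then puts mass at least $1/U$ on tuples of diameter at least $1/U$. Since $F(x)\ge(\operatorname{diam}(x)/2)^p$, we have $\mathrm{OPT}\ge(2U)^{-2p}$.

We use three lemmas, proved in §5.1.

**Lemma 5.1 (Cover).** In time $\tilde O(n^2)$, one can compute clusters $C\subseteq V$ of total size $\tilde O(n)$, and numbers $H_C>0$, with the following properties. Every tuple in $C$ has cost at most $H_C$. Every tuple $x$ lies in a cluster $C(x)$ with

$$
H_{C(x)}\le O(\log^pn)\,(F(x)+\mathrm{OPT}).
$$

We discard clusters that contain no tuple.

**Lemma 5.2 (Sampling).** Let $\eta\in(0,1)$ with $1/\eta=\tilde O(1)$. For each cluster $C$ there is a function $\tilde F_C$ on its tuples, computable in time $\tilde O(1)$, with

$$
F/H_C\le\tilde F_C\le\min(1,F/H_C+\eta)
$$

and the following property. Given $u\in\mathbb R^C$ and $s\ge0$ with $\|u\|_\infty,s=\tilde O(1)$, one can draw $\tilde O(|C|)$ independent samples from a distribution within total variation distance $\eta$ of

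$$
Q(x)\propto\exp\big(u(x)-s\tilde F_C(x)\big).
$$

This takes time $\tilde O(|C|^k)$ in general, and $\tilde O(|C|^{\omega_k+o(1)})$ if $(k,q)$ is pairwise.

**Lemma 5.3 (Rounding).** Let $P$ be a nonnegative measure on the tuples in a set $C\subseteq V$, and suppose $F\le H$ on all tuples in $C$. Let $m\in\mathbb R_{\ge0}^C$ have the same mass on each $V_i$. In time nearly linear in $|C|+|\operatorname{supp}P|$, one can find a measure $P'\ge 0$ with $M(P')=m$ and

$$
\langle F,P'\rangle\le\langle F,P\rangle+H\|m-M(P)\|_1 .
$$

*Proof of Theorem 1.3.* Put $H=\max_CH_C$, which bounds the cost of every tuple. Let $\eta$ be a small constant multiple of $\varepsilon/\log^pn$. The algorithm runs for $T=\lceil\eta^{-2}\ln n\rceil$ rounds. Round $t$ produces a function $G_C^t$ on the tuples of each cluster, as follows.

1. For each $C$, let $Q_C^t\propto\exp(\eta\sum_{t'<t}G_C^{t'})$. Draw $\lceil|C|/\eta^2\rceil$ approximate samples using Lemma 5.2, and let $\hat Q_C^t$ be their empirical distribution.

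2. Apply Proposition 2.6, with error at most $\eta(2U)^{-2p}$, to the following function of $m_C\in[0,1]^C$ and $z_C\in[0,1]$:

$$
\begin{aligned}
\Psi_t(m,z)={}&\sum_CH_C\Big(z_C\,\mathbb E_{\hat Q_C^t}\tilde F_C+\big\|m_C-z_CM(\hat Q_C^t)\big\|_1\Big)\\
&+H\Big\|\mu-\sum_Cm_C\Big\|_1+2H\sum_{C,i}\big|m_C(V_i)-z_C\big| .
\end{aligned}
$$

3. Let $\psi_t$ be the value of $\Psi_t$ at the point found. Let $u_C^t\in[-1,1]^C$ be the block of the dual vector belonging to the residual $H_C(m_C-z_CM(\hat Q_C^t))$. Set $G_C^t(x)=u_C^t(x)-\tilde F_C(x)$.

The estimate of $\mathrm{OPT}$ is $\min_t\psi_t$.

*Each round yields a coupling of cost at most $\psi_t$.* Put $\delta_C=\sum_i|m_C(V_i)-z_C|$. Change $m_C$ by $\delta_C$ in $\ell_1$ norm so that it has mass $z_C$ on every $V_i$. Use Lemma 5.3 to round $z_C\hat Q_C^t$ to these marginals. The result costs at most the term for $C$ in the first line of $\Psi_t$, plus $H\delta_C$. Now sum over $C$, and round once more to the marginals $\mu$. This adds at most $H\|\mu-\sum_Cm_C\|_1+H\sum_C\delta_C$. In particular, $\psi_t\ge\mathrm{OPT}$.

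*Some round is nearly optimal.* Let $P^*$ be an optimal coupling. Let $m_C^*$ and $z_C^*$ be the marginals and the mass of its restriction to $\{x:C(x)=C\}$. The residuals in the second line of $\Psi_t$ vanish at $(m^*,z^*)$. Taking this point as $w'$ in Proposition 2.6, and writing $C=C(x)$, gives

$$
\psi_t\le\sum_xP^*(x)H_C\Big(\tilde F_C(x)+G_C^t(x)-\mathbb E_{\hat Q_C^t}G_C^t\Big)+\eta\,\mathrm{OPT}. \tag{5.1}
$$

There are at most $n^k$ tuples, and $|G_C^t|\le k+1\le1/\eta$. The regret bound for exponential weights [9] therefore gives, for every tuple $x$ in $C$,

$$
\frac1T\sum_t\Big(G_C^t(x)-\mathbb E_{Q_C^t}G_C^t\Big)\le\frac{k\ln n}{\eta T}+\eta(k+1)^2=O(\eta).
$$

Although $u_C^t$ depends on the samples, the sampling error has a bound that does not involve it:

$$
\big|\mathbb E_{\hat Q_C^t}G_C^t-\mathbb E_{Q_C^t}G_C^t\big|\le\big\|M(\hat Q_C^t)-M(Q_C^t)\big\|_1+\big|\mathbb E_{\hat Q_C^t}\tilde F_C-\mathbb E_{Q_C^t}\tilde F_C\big| .
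$$

An empirical distribution of $S$ samples on $|C|$ points has expected $\ell_1$ error at most $\sqrt{|C|/S}$. So the right side has expectation $O(\eta)$. Averaging (5.1) over $t$ and using Lemma 5.1,

$$
\mathbb E\min_t\psi_t\le(1+\eta)\mathrm{OPT}+O(\eta)\sum_xP^*(x)H_{C(x)}\le(1+\varepsilon/10)\,\mathrm{OPT}.
$$

Since $\psi_t\ge\mathrm{OPT}$, Markov's inequality gives $\min_t\psi_t\le(1+\varepsilon/2)\mathrm{OPT}$ with probability at least $4/5$. The corresponding coupling has $\tilde O(n)$ tuples. We obtain $\nu$ by computing a hub for each of them by convex optimization, to additive error $\frac\varepsilon2(2U)^{-2p}$.

*Running time.* There are $\tilde O(1)$ rounds. Each solves a linear program of dimension $\tilde O(n)$, in time $\tilde O(n^{\omega_3+o(1)})$. Since $\sum_C|C|^c=\tilde O(n^c)$ for every $c\ge1$, sampling takes time $\tilde O(n^k)$ in general and $\tilde O(n^{\omega_k+o(1)})$ in the pairwise cases. ∎

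### 5.1 Proofs of Lemmas 5.1–5.3

*Proof of Lemma 5.1.* Overestimate each distance by a factor of at most two. For each power of two $r$ between $\frac12(2U)^{-2}$ and $8dU$, form the graph on $V$ that joins points with estimated distance at most $r$.

While this graph is nonempty, pick a vertex $v$. Find the least $j\ge0$ such that its balls in the current graph satisfy $|B(v,j+1)|\le2|B(v,j)|$. Output the cluster $B(v,j+1)$ and delete $B(v,j)$.

The clusters at scale $r$ have total size at most $2|V|$. Since $j\le\log_2|V|$, they have diameter $O(r\log n)$, so we can take $H_C=\Theta((r\log n)^p)$.

A tuple $x$ is a clique at the least scale $r\ge2\operatorname{diam}(x)$. It lies in the cluster that is output when its first member is deleted. At this scale, $r^p=O(\operatorname{diam}(x)^p+(2U)^{-2p})=O(F(x)+\mathrm{OPT})$. ∎

*Proof of Lemma 5.2.* In general, evaluate $F$ on every tuple by convex optimization, and sample from the resulting table.

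Suppose $(k,q)$ is pairwise. Rescale so that $H_C=1$. Distances within a tuple are then at most $2$. Round each distance to a grid of spacing $c\eta^2$, for a small constant $c$. Call the list of rounded distances of a tuple its *pattern*. There are $\eta^{-O(k^2)}$ patterns. By Lemma 2.3, we can choose $\tilde F_C$ to depend only on the pattern.

Approximate the factors $e^{u(v)}$ and $e^{-s\tilde F_C}$ to relative error $c\eta$. After scaling, they are integers with $\tilde O(1)$ bits. This changes $Q$ by at most $\eta$ in total variation.

Split the positions into groups of sizes $k_1,k_2,k_3$, and write a tuple as $(X_1,X_2,X_3)$. Each distance involves at most two groups. So, for a fixed pattern, the weight of a tuple times the indicator that it has this pattern factors as

$$
A(X_2,X_1)\,A'(X_1,X_3)\,A''(X_2,X_3).
$$

One matrix product $AA'$ gives the total weight of every pair $(X_2,X_3)$.

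To draw a sample, choose the pattern and $(X_2,X_3)$ by binary search in a table of cumulative weights. Then choose $X_1$ by scanning its at most $|C|^{k_1}$ values. All the scans together take time $\tilde O(|C|^{1+k_1})$, and $1+k_1\le k_2+k_3\le\omega_k$. ∎

*Proof of Lemma 5.3.* Put $a=M(P)$. For each $v$ in turn, delete mass from tuples containing $v$ until its marginal is at most $m(v)$. This deletes at most $\sum_v(a(v)-m(v))_+$ in total. The remaining deficits have equal mass on every $V_i$, so they can be coupled greedily using at most $|C|$ tuples. The mass added is the mass deleted plus $m(V_1)-a(V_1)$, which is at most $\|m-a\|_1$. ∎

## 6. Discussion and outlook

Under the stated hypotheses, the reduction from Clique in [4] captures the difficulty of barycenters in $\ell_2$ and $\ell_\infty$. In the other $\ell_q$ norms it understates the difficulty, apart from the case of three distributions in $\ell_1$. Three gaps remain.

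First, in the pairwise cases, the bounds $\omega k/3$ and $\omega_k$ need not agree when $k=3$ or $3\nmid k$. They differ by at most $2/3$.

Second, for additive error we place the non-pairwise exponent only in $[k-1,k]$, and we prove no lower bound in the pairwise cases.

Third, the same limitations apply to relative error when $k<k_0(p,q)$. Removing this restriction needs a different construction. For $q=2$ and fixed $k$, Lemma 3.3 fails for large $p$, because $F(e_1,e_2,\dots,e_2)\le k2^{-p/2}$ while $F_0=k(1-1/k)^{p/2}$.

## Appendix A. Deferred proofs

### A.1 Proofs of Lemmas 2.2 and 2.3

*Lemma 2.2(1).* Clearly $F\le kr^p$. Given $y$, average its images under isometries inducing the $k!$ permutations. By convexity of the norm, this average is within $\frac1k\sum_l\|z_l-y\|$ of every $z_i$. Jensen's inequality gives $kr^p\le\sum_l\|z_l-y\|^p$. The same argument applies to any number of points.

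*Lemma 2.2(2).* Average a subgradient $(\zeta_i)$ of $F$ at $(e_1,\dots,e_k)$ over simultaneous permutations of arguments and coordinates. Then $\langle\zeta_i,e_l\rangle$ depends only on whether $i=l$. Translation invariance gives $\sum_i\zeta_i=0$, and homogeneity gives $\sum_i\langle\zeta_i,e_i\rangle=pF_0$. These conditions determine the $\zeta_i$.

*Lemma 2.2(3).* The sequence $\kappa_j$ is a minimum of affine functions of $j$, so it is concave. Also $\kappa_j=\kappa_{k-j}$. ∎

*Lemma 2.3.* Write $\delta_{il}=\|z_i-z_l\|$. For $q=2$, an optimal hub lies in the affine hull of the points. So $F$ is determined by the Gram matrix with entries $\frac12(\delta_{1i}^2+\delta_{1l}^2-\delta_{il}^2)$. For arbitrary $\delta$, project this matrix onto the positive semidefinite cone, and let $\Phi(\delta)$ be the hub cost of the columns of its square root. The projection is Lipschitz and the square root is $\frac12$-Hölder.

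In the other cases, take

$$
\Phi(\delta)=\min\Big\{\sum_i\rho_i^p:\ \rho\ge0,\ \ \rho_i+\rho_l\ge\delta_{il}\ \text{ for } i<l\Big\},
$$

which is Lipschitz on bounded sets. We need the classical fact that balls with such radii $\rho_i$ around the $z_i$ have a common point. For $q=\infty$, this holds in each coordinate.

For three points in $\ell_1$, let $y$ be their coordinatewise median and put $r_i=\|z_i-y\|$. Then $\delta_{il}=r_i+r_l$, so at most one index has $\rho_i<r_i$. If there is one, move $y$ toward $z_i$ by the distance $r_i-\rho_i$. The resulting point lies in all three balls. ∎

### A.2 Proof of Proposition 2.5

Each source problem asks for an assignment of $K$ variables over $\mathbb Z_N$ that avoids at most $O((KN)^w)$ forbidden partial assignments, each on at most $w$ variables. For $w$-SAT, $N=2$. For cliques and hypercliques, $w=2$ and $w=3$ respectively. Take $K$ divisible by $k(k-1)$.

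Split the variables into $k$ equal blocks, and identify $[n]$ with the $N^{K/k}$ assignments of a block. A forbidden partial assignment becomes a box with at most $\min(w,k)$ nontrivial sides. Pad $T$ to size $h$ using constant functions $b_i\equiv1$.

An algorithm with exponent $c\geq 1$ now solves $w$-SAT in time $2^{cK/k}\mathrm{poly}(K)$, for every $w$. It solves the two clique problems in time $O(N^{cK/k+O(1)})$, where the additive constant does not depend on $K$. Taking $K$ large gives the bounds for the ordinary version.

For the tiled version, use $k-1$ blocks and identify $[n]$ with $\mathbb Z_N^{K/(k-1)}$. Let $\vec j$ represent the assignment $(j_1+j_k,\dots,j_{k-1}+j_k)$. By enumerating the relevant entries of $j_k$, each forbidden partial assignment becomes at most $N^w$ boxes, each with at most $\min(w+1,k)$ nontrivial sides. A solution has one representation for each value of $j_k$, and these $n$ tuples differ in every position. The previous calculation applies with $k-1$ in place of $k$. ∎

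### A.3 Proof of Proposition 2.6

We use [18, Theorem 1.2] in the following form. Consider a linear program $\min\{c^\top x:Bx=b,\ x\ge0\}$ with $N$ variables, $L$-bit data, and full row rank. Suppose that the condition number of $B$ and the norms of all feasible points are at most $2^L$, and that some feasible point has all entries at least $2^{-L}$. Then a nonnegative point with objective error and constraint error at most $2^{-L}$ can be found in time $N^{\omega_3+o(1)}\mathrm{poly}(L)$.

To minimize $\Psi$, minimize $c^\top w+\mathbf 1^\top(s^++s^-)$ over nonnegative variables satisfying

$$
w+\bar w=\mathbf 1,\qquad Aw-s^++s^-=b,\qquad s^++s^-+\bar s=\Omega\mathbf 1,
$$

where $\Omega=3+\|b\|_1+\sum_{i,j}|A_{ij}|$. The columns of $\bar w,s^-,\bar s$ form a square matrix whose inverse has bounded norm. The feasible region is bounded, and it contains a point with all entries at least $\frac12$. So the theorem applies with $O(L+\log N)$ in place of $L$. We solve to sufficient accuracy and clip $w$ to the cube.

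By the minimax theorem,

$$
\min_w\Psi(w)=\max_{\|u\|_\infty\le1}\Big[-b^\top u+\sum_j\min\big(0,(c+A^\top u)_j\big)\Big].
$$

The bracket is the minimum of $c^\top w'+u^\top(Aw'-b)$ over the cube. Since $\min(0,t)=(t-|t|)/2$, maximizing it is a problem of the same form as minimizing $\Psi$. Solve both problems to accuracy $2^{-L-1}$. ∎

### A.4 Proof of Lemma 3.3

If $\iota$ is a permutation, the left side is $F_0$ and $m<k$. Otherwise, reorder the arguments of $F$ so that every point in the image of $\iota$ is fixed. This can only increase $m$. After relabeling, the image is $[m]$, with $2\le m\le k-1$.

Let $z=(e_{\iota(i)})_i$, let $y$ be an optimal hub, and put $\rho_i=\|e_i-y\|$ for $i\le m$. Since $\frac mk>\frac{m-1}{k-1}$, the bound $F(z)\ge\frac mkF_0$ is sufficient.

*Case $q\in\{1,\infty\}$.* The $e_i$ have mutual distance $\delta=2^{1/q}$. The hub $0$ for $q=1$, or $\frac12\mathbf 1$ for $q=\infty$, shows that $F_0\le k(\delta/2)^p$. Averaging $\rho_i+\rho_l\ge\delta$ over pairs and applying Jensen's inequality gives $F(z)\ge m(\delta/2)^p$.

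*Case $p=q$.* The cost is additive over coordinates. By Lemma 2.2(3), $F(z)\ge m\kappa$, while $F_0=k\kappa$.

*Case $p=1$ and $1<q<\infty$.* Since $F$ is $1$-Lipschitz in each argument, $\|\zeta_i\|_{q^*}\le1$. Let $\zeta_i'$ be $\zeta_i$ with its last coordinate set to zero. Then $\|\zeta_i'\|_{q^*}<1$ and $\sum_i\zeta_i'=0$. Every $z_i$ has last coordinate zero, so

$$
F(z)>\sum_i\langle\zeta_i',z_i-y\rangle=\sum_i\langle\zeta_i,z_i\rangle=\sigma\Big(m-\frac{k-m}{k-1}\Big)=\frac{m-1}{k-1}F_0 .
$$

*Case $1<q<\infty$ and $k$ large.* Put $a=1/(q-1)$. By Lemma 2.2(1) with exponent $q$, the smallest ball containing $e_1,\dots,e_m$ has radius

$$
r_m=\min_{0\le t\le1}\big((1-t)^q+(m-1)t^q\big)^{1/q}=\big(1+(m-1)^{-a}\big)^{-1/q^*}\le1 .
$$

The same lemma gives $F_0=kr_k^p$ and $\sum_{i\le m}\rho_i^p\ge mr_m^p$. Put $\eta=(2^{1/q}-1)/2$.

If some $\rho_i<\eta$, the other $m-1$ distances exceed $1+\eta$. For large $k$, this gives

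$$
F(z)\ge(m-1)(1+\eta)^p>\frac{m-1}{k-1}\,k\ge\frac{m-1}{k-1}F_0 .
$$

Otherwise $F(z)\ge mr_m^p+(k-m)\eta^p$, and it suffices to prove

$$
m(r_k^p-r_m^p)\le(k-m)\eta^p .
$$

This is immediate if $m\le\eta^pk/2$. For larger $m$, the mean value theorem bounds the left side by $2pa\,(k-m)(m-1)^{-a}$. This is at most the right side once $k$ is large in terms of $p$ and $q$. ∎
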